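# Form vs. Function: The Limits of Utility-Balanced Bi-Level Questionnaires

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bi-level questionnaire shows two product forms, asks which looks better, and then asks which product the respondent would buy. Kang, Ren, Feinberg, and Papalambros give conditions under which this beats purchase questions alone. Their analysis assumes non-adaptive designs, whereas their method selects forms that it predicts to be about equally attractive. We show that the advantage does not extend to long questionnaires balanced in this way.

We study one respondent with Gaussian errors, in fixed dimension, with a known form-to-purchase noise ratio $\sigma\in[0,1]$. The loss is the largest squared error in the utility difference between two forms. For a bounded class of linear form scores, the minimax error of a balanced questionnaire, averaged over its $n$ rounds, has order
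$$\frac{\sigma}{\sqrt n}+\frac{\log(1+\sigma^2\sqrt n)}{\sigma^2 n}.$$
This is $n^{-1/2}$ for noiseless form answers and is never of smaller order than $n^{-2/3}(\log n)^{1/3}$. Purchase questions alone achieve $O(n^{-1}\log n)$. The same rates hold up to logarithms for Gaussian-kernel scores of bounded norm. The lower bound covers the SVM query engine of Kang et al., run on the respondent's own unnormalized score without population shrinkage. Under Gaussian priors, balancing on the posterior from noiseless form answers leaves an error that never vanishes.

**Keywords:** conjoint analysis; utility balance; adaptive query design; willingness to pay; minimax lower bounds

## 1 Introduction

Designers need to know which shapes a consumer prefers, and how much that preference is worth against price. Kang et al. (2019) measure both by asking a form question and a purchase question about the same pair of shapes. Their Appendix A compares this *bi-level* questionnaire with a *single-level* one containing only purchase questions. It concludes that the bi-level version is superior when form answers are accurate, and in particular when they are noiseless.

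That analysis uses orthogonal designs. The implemented method instead uses *utility balance*: it picks forms whose estimated scores are nearly equal. Such pairs help in learning to rank forms. But a purchase question about two equally attractive forms says little about the value of attractiveness. As the form model improves, the purchase questions lose this information.

We quantify the conflict for a single respondent, under the model of Section 3. There are three findings.

- **The total imbalance of the form pairs determines the best attainable final error (Theorem 1).**
- **Balancing on the current estimate makes the average error polynomially worse than that of a single-level questionnaire, for every $\sigma\in[0,1]$. Noiseless form answers give the worst order of error, and an intermediate noise level gives the best (Theorem 2).**
- **With a Gaussian prior and noiseless form answers, a form engine that keeps either answer plausible never learns the weight of form (Theorem 3).**

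Section 2 reviews earlier work and Section 3 gives the model. Sections 4–6 treat three notions of balance. Section 7 makes the comparison with single-level questionnaires.

## 2 Prior Literature on Balance and Incomplete Learning

Huber and Zwerina (1996) advocated utility balance in choice designs, and Kanninen (2002) showed that D-optimal choice designs are not exactly balanced. The closest work is Hauser and Toubia (2005), who showed that balance in metric conjoint causes bias and inefficiency. The observation that balanced questions lose information is theirs. More recently, Li and Xu (2026) gave minimax bounds for parametric utilities in terms of a given questionnaire's design.

Similar conflicts arise in sequential design. Lai and Robbins (1979, 1981) showed that efficient root-finding accumulates only logarithmic information about a slope. In dynamic pricing, myopic policies can stop learning (Harrison et al. 2012), and regret of order $\sqrt n$ can be unavoidable (Broder and Rusmevichientong 2012, Keskin and Zeevi 2014). We borrow Keskin and Zeevi's device of bounding Fisher information by cumulative loss and then applying the van Trees inequality (Gill and Levit 1995).

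| Research | Setting | Finding |
|---|---|---|
| Hauser and Toubia (2005) | One level, balanced | Bias and inefficiency |
| Keskin and Zeevi (2014) | Pricing | Regret of order $\sqrt n$, up to a logarithm |
| Kang et al. (2019), Appendix A | Two levels, non-adaptive | Conditions for bi-level superiority |
| This study | Two levels, balanced | Matching rates across noise levels |

To our knowledge, no earlier work gives rates for balanced bi-level questionnaires. The exponent $2/3$ comes from a feature of the bi-level model: the same form error enters both answers.

## 3 Model

### 3.1 Data

Forms lie in $[0,1]^d$, with $d\ge2$. For a continuous function $g$ and a pair $P=(x,x')$, write
$$g[P]=g(x)-g(x'),\qquad \|g\|=\sup_P|g[P]|.$$
A respondent has a form score $S$ and a form weight $\lambda\in[1,2]$. Round $t$ shows a pair $P_t$, whose *gap* is $\Delta_t=S[P_t]$. The perceived differences in form and in overall utility are
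$$s_t=\Delta_t+\sigma\xi_t,\qquad y_t=\lambda s_t+u_t+\eta_t. \tag{1}$$
Here all $\xi_t,\eta_t$ are independent standard normals, and $\sigma\in[0,1]$ is known. The term $u_t$ is the known utility difference due to price, chosen by the analyst. This is the model (A1)–(A2) of Kang et al., written for differences and allowing nonlinear $S$.

Questionnaires may be adaptive and randomized, and $u_t$ may depend on the current form answer. Our lower bounds hold even if $s_t$ and $y_t$ are observed exactly, so they cover graded answers with fixed cutoffs. Our upper bounds use only the signs.

### 3.2 Generalization error

The target is $f=\lambda S$, which gives willingness to pay for form. The error of an estimate is $\mathbb E\|\hat f-f\|^2$. If $f=\theta^Tx$ and $\hat f=\hat\theta^Tx$, then $\|\hat f-f\|=|\hat\theta-\theta|_1$. In that case our loss is within a factor $d$ of the form part of the loss in Appendix A.

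We use two classes of scores:

- $\mathcal L$ contains $S(x)=\beta^Tx$ with $\beta_1\in[1,2]$ and $|\beta_k|\le1$ for $k\ge2$.
- $\mathcal G$ is the ball of radius 2 in the reproducing kernel Hilbert space of $\exp(-\gamma|x-x'|_2^2)$.

Minimax errors take the worst case over the class and over $\lambda$. Each class contains a family $\{aS_0:1\le a\le2\}$ with $S_0$ nonconstant. The lower bounds in Theorems 1 and 2 hold on every such family, even with $S_0$ known.

Positive constants $c,C$ may depend on $d,\gamma,S_0$ and the parameter $\rho$ below, but not on $\sigma$ or any budget. The theorems assume $n\ge3$. We write $\varphi,\Phi$ for the standard normal density and distribution function, and $e_k$ for the coordinate vectors.

## 4 Case 1: A Budget on Imbalance

**Theorem 1.** *Let $1\le B\le n$. Consider $n$-round questionnaires satisfying $\mathbb E\sum_t\Delta_t^2\le B$ for every respondent in the class. Over $\mathcal L$, the minimax error of the final estimate has order*
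$$\frac1{B+n\sigma^2}+\frac{\sigma^2}{B}. \tag{2}$$
*Over $\mathcal G$, the same holds with an extra factor $(\log n)^C$ in the upper bound.*

The first term is the cost of learning $\lambda$. The second is the cost of learning the scale of $S$.

### 4.1 Lower bound of the generalization error

For a density $q$ on $(0,\infty)$, let
$$J(q)=\int\big(1+vq'(v)/q(v)\big)^2q(v)\,dv.$$
We use $q_0(v)=2\sin^2(\pi v)$ on $[1,2]$, for which $J(q_0)\le16\pi^2$. We also use the chi density with $d$ degrees of freedom, for which $J=2d$.

**Lemma 1.** *Let $\lambda\sim q_0$ be independent of a random $S$ with $\mathbb E\|S\|^2<\infty$. Let $\hat f$ be based on $n\ge0$ rounds, and put $B_n=\sum_{t\le n}\mathbb E\Delta_t^2$, where expectations include the prior. Then*
$$\mathbb E\|\hat f-f\|^2\ge\frac{(\mathbb E\|f\|)^2}{J(q_0)+4B_n+4n\sigma^2}. \tag{3}$$
*Suppose also that $\sigma>0$ and $S=aS_0$, where $a$ is independent of $(S_0,\lambda)$ and has one of the two densities $q$ above. Then*
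$$\mathbb E\|\hat f-f\|^2\ge\frac{(\mathbb E\|f\|)^2}{J(q)+B_n/\sigma^2}. \tag{4}$$

*Proof.* Assume the error is finite. Given the respondent and the analyst's random seed, the answers have density
$$\ell=\prod_{t\le n}\frac1\sigma\varphi\Big(\frac{s_t-S[P_t]}\sigma\Big)\,\varphi(y_t-\lambda s_t-u_t),$$
where $P_t$ and $u_t$ are functions of preceding answers. If $\sigma=0$, then $s_t$ is determined by $S$ and preceding answers, and we omit its factor.

Put $\psi=\|f\|$ and $\hat\psi=\|\hat f\|$, so that $|\hat\psi-\psi|\le\|\hat f-f\|$. Let $v$ denote either $\lambda$ or $a$, with density $q$. In both cases $v\,\partial_v\psi=\psi$. Integration by parts gives
$$\int(\hat\psi-\psi)\,\partial_v(vq\ell)\,dv=\int\psi q\ell\,dv.$$
The boundary terms vanish for both densities because $\ell$ is bounded. Integrating over the other variables,
$$\mathbb E[(\hat\psi-\psi)U]=\mathbb E\psi,\qquad U=1+vq'/q+v\,\partial_v\log\ell.$$

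The last term of $U$ equals $\sum_t\lambda s_t\eta_t$ when $v=\lambda$, and $\sum_t\Delta_t\xi_t/\sigma$ when $v=a$. Given the respondent, each is a sum of martingale differences. Since $\lambda\le2$, the moment $\mathbb EU^2$ is at most the denominator in (3) or (4), respectively. Cauchy–Schwarz completes the proof. ∎

Fix $S_0$ and draw $a,\lambda$ independently from $q_0$. Since $B_n\le B$ and $B\ge1$, Lemma 1 gives the lower bound in Theorem 1.

### 4.2 Prediction from nearly balanced pairs

All our upper bounds estimate a large score difference by adding small gaps. Define
$$H(T,m)=\frac1{T(m^{-2}+\sigma^2)}+\frac{\sigma^2m^2}{T},$$
and note that $H(T,m)\ge1/(2T)$ for $m\ge1$.

**Lemma 2.** *Fix a constant $L\ge1$, and let $m\le2L\sqrt T$ be a positive integer. Let $Q_0$ be a pair, with $\delta=|S[Q_0]|$. Suppose each of $G_1,\dots,G_K\in[-L,L]$ is the sum of the gaps in a given list of at most $4m$ pairs. Suppose all these gaps have absolute value at most $L\min\{1,\delta+1/m\}$.*

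*Then $T$ rounds on these pairs and $Q_0$ suffice to estimate each $\lambda G_k$ with mean squared error at most*
$$CK^2(1+T\delta^2)H(T,m).$$

*Proof.* If $T<4m(K+1)$, then $\sqrt T<16LK$. The claimed bound is then at least a constant, and the estimate zero suffices.

Otherwise, show each listed pair $N=\lfloor T/(4m(K+1))\rfloor$ times, and show $Q_0$ in the remaining rounds. There are at least $T/(K+1)$ of those. Set $u_t=0$ throughout, and put $\kappa=\lambda\sigma\in[0,2]$.

*Estimating $\kappa$.* On a pair with gap $\Delta$, the two answers agree with probability $\mathbb E\Phi(\lambda|\Delta+\sigma\xi|)$. This is 1-Lipschitz in $\Delta$. At $\Delta=0$, rotational symmetry gives
$$\Pr(\eta<\kappa|\xi|)=\tfrac12+\tfrac1\pi\arctan\kappa.$$
This function has a Lipschitz inverse for $\kappa\in[0,2]$. Clipping and inverting the agreement frequency on $Q_0$ gives $\hat\kappa\in[0,2]$ with
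$$\mathbb E(\hat\kappa-\kappa)^2\le C(K/T+\delta^2). \tag{5}$$

*Estimating a sum.* Fix $h\in C^2[0,1]$ equal to $\Phi^{-1}$ on $[\Phi(-2L),\Phi(2L)]$. Suppose $\hat p$ is a frequency from $N$ trials with success probability $\Phi(w)$, where $|w|\le2L$. By Taylor's theorem, $h(\hat p)$ estimates $w$ with absolute bias and variance at most $C/N$. A sum of at most $4m$ independent such estimates therefore has mean squared error at most
$$C(m/N+m^2/N^2)\le CK^2m^2/T, \tag{6}$$
where we used $m^2\le4L^2T$.

*If $m\sigma<1$, use the purchase answers.* Their success probabilities are $\Phi(\lambda\Delta/\sqrt{1+\kappa^2})$. Apply (6), clip the sum to $[-2L,2L]$, and multiply by $\sqrt{1+\hat\kappa^2}$. The error is at most $C(K^2m^2/T+\delta^2)$. This suffices because $H\ge m^2/(2T)$.

*If $m\sigma\ge1$, use the form answers.* Their success probabilities are $\Phi(\Delta/\sigma)$. Multiply the estimated sum by $\sigma$ and clip it to $[-L,L]$. Then multiply by $\hat\kappa/\sigma$, clipped to $[1,2]$. When $\delta\le\sigma$, all listed gaps are at most $2L\sigma$ in absolute value, so (5) and (6) bound the error by
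$$C\Big(\frac{K^2\sigma^2m^2}T+\frac{K+T\delta^2}{T\sigma^2}\Big).$$
When $\delta>\sigma$, the same bound holds because the estimate is bounded. Finally, $1/(T\sigma^2)\le2H$ in this case. ∎

### 4.3 Upper bound of the generalization error

Scores in both classes are $L$-Lipschitz for the maximum norm, with a constant $L\ge1$. For a point $x$, the *chain* of pairs
$$\big(jx/m,\ (j-1)x/m\big),\qquad j=1,\dots,m,$$
has gaps of size at most $L/m$, which sum to $S(x)-S(0)$. Apply Lemma 2 to chains, taking two identical forms as $Q_0$.

For $\mathcal L$, the endpoints $e_1,\dots,e_d$ give the coefficients of $f$. The resulting estimate satisfies
$$\mathbb E\|\tilde f-f\|^2\le CH(T,m). \tag{7}$$

For $\mathcal G$, use the tensor Chebyshev grid with $k=\lceil\log(T+1)\rceil$ points per axis, and interpolate the estimates. The reproducing property gives
$$|\partial_i^kS|\le2\sqrt{\gamma^k(2k)!/k!}\le2(4\gamma)^{k/2}\sqrt{k!}.$$
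One-dimensional Chebyshev interpolation has error at most $\sup|\partial_i^kS|/k!$, and its Lebesgue constant is at most $1+\frac2\pi\log k\le k$ (Rivlin 1974). Interpolating one coordinate at a time therefore leaves an error of at most
$$2dk^{d-1}(4\gamma)^{k/2}/\sqrt{k!}\le C/T.$$
There are $k^d$ nodes, and the largest error at a node is amplified by at most $k^d$. Hence (7) holds for $\mathcal G$ with an extra factor $k^C$.

Now take $T=n$ and $m=\lceil L\sqrt{n/B}\rceil$. The total imbalance is at most $nL^2/m^2\le B$, and $H(n,m)$ has order (2). This completes the proof of Theorem 1. ∎

## 5 Case 2: Balance under the Current Estimate

### 5.1 Data and query engine

Before round $t$, a questionnaire holds a continuous estimate $\hat f_t$. For $0\le\rho<1$, call it *$\rho$-balanced* if
$$|\hat f_t[P_t]|\le\rho\,|\hat f_t[P_{t-1}]|\qquad\text{for all }t\ge2. \tag{8}$$
Exact utility balance is the case $\rho=0$. We allow $\rho>0$ in order to cover the engine of Kang et al.

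That engine fits a hard-margin SVM score $\hat S_t$, which separates every earlier pair by at least 1. It selects a pair using the objective
$$v_1\exp(-\hat S_t[P]^2)+v_2D(P).$$
Here $D(P)$ is a sum of at most three squared distances in the unit cube, in either the sequential or the simultaneous version. The settings are $d=19$, $v_1=0.99$ and $v_2=0.01$ (their Appendices E and F). Two identical forms already achieve a value of at least $v_1$.

**Proposition 1.** *Run this engine with any kernel, without population shrinkage or rescaling of $\hat S_t$. Assume that the SVM constraints are feasible and that the optimizer returns a value of at least $v_1$. Then, for any estimates $\hat\lambda_t$, the questionnaire with $\hat f_t=\hat\lambda_t\hat S_t$ is $0.93$-balanced.*

*Proof.* Since $D\le57$, we have $\exp(-\hat S_t[P_t]^2)\ge42/99$. Thus
$$|\hat S_t[P_t]|\le\sqrt{\log(99/42)}<0.93\le0.93\,|\hat S_t[P_{t-1}]|.$$
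Multiply by $|\hat\lambda_t|$. ∎

### 5.2 Generalization error

Let $R_t=\mathbb E\|\hat f_t-f\|^2$ and $\bar R_n=n^{-1}\sum_{t\le n}R_t$. The latter is the error of a survey stopped at a uniformly random round. Intermediate estimates must be scored for (8) to be a restriction, since a constant estimate balances every pair. Define
$$\bar r_n(\sigma)=\frac\sigma{\sqrt n}+\frac{\log(1+\sigma^2\sqrt n)}{\sigma^2n},\qquad \bar r_n(0)=n^{-1/2}.$$

**Theorem 2.** *Fix $\rho<1$ and let $\sigma\in[0,1]$.*

*(a) Every $\rho$-balanced questionnaire has worst-case $\bar R_n\ge c\,\bar r_n(\sigma)$, over either $\mathcal L$ or $\mathcal G$.*

*(b) Over $\mathcal L$, an exactly balanced questionnaire achieves $\bar R_n\le C\bar r_n(\sigma)$ for all $n$. Its estimates are linear, and the two forms in each pair are at distance at least $1/2$.*

*(c) Over $\mathcal G$, an exactly balanced questionnaire achieves $\bar R_n\le C(\log n)^C\bar r_n(\sigma)$ for all $n$.*

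### 5.3 Lower bound of $\bar R_n$

Put $\epsilon_t=\|\hat f_t-f\|$ and $b_t=|f[P_t]|\ge|\Delta_t|$. Then $b_1\le\|f\|$, and (8) gives
$$b_t\le\epsilon_t+\rho(b_{t-1}+\epsilon_t)\le\rho b_{t-1}+2\epsilon_t.$$
By the triangle inequality in $\mathbb R^n$,
$$(1-\rho)\Big(\sum_{t\le n}b_t^2\Big)^{1/2}\le\|f\|+2\Big(\sum_{t\le n}\epsilon_t^2\Big)^{1/2}. \tag{9}$$
So accurate estimates force a small imbalance.

Take $S=aS_0$, with $a,\lambda$ independent and distributed as $q_0$. Let $W=\sum_{t\le n}\mathbb E\epsilon_t^2$, including the prior. With no data, (3) gives $W\ge\mathbb E\epsilon_1^2\ge c$. Therefore (9) implies $1+B_n\le CW$.

Apply Lemma 1 to each $\hat f_t$, using $B_{t-1}\le B_n$, and sum over $t$:
$$W\ge c\,\frac{n\sigma^2}W+c\sum_{t=1}^n\frac1{W+(t-1)\sigma^2}.$$
The first term yields $W\ge c\sigma\sqrt n$. If $W\le\sqrt n$, the second yields
$$W\ge c\int_0^n\frac{dt}{\sqrt n+t\sigma^2}=c\,\frac{\log(1+\sigma^2\sqrt n)}{\sigma^2},$$
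where the fraction is read as $\sqrt n$ at $\sigma=0$. The integral is at most $\sqrt n$, so this bound also holds when $W>\sqrt n$.

Thus $W\ge cn\bar r_n(\sigma)$. The worst case is at least the prior average, which proves (a). ∎

### 5.4 Upper bound of $\bar R_n$

We use blocks of lengths $T=1,2,4,\dots$, with
$$m=\begin{cases}\lceil T^{1/4}\rceil,&\sigma<T^{-1/4},\\ \lceil T^{1/4}\sigma^{-1/2}\rceil,&\sigma\ge T^{-1/4}.\end{cases}$$
In both cases $m\le2\sqrt T$, and substitution gives
$$H(T,m)+m^{-2}\le Cr_T,\qquad r_T:=\frac\sigma{\sqrt T}+\frac1{\sqrt T+\sigma^2T}. \tag{10}$$
Since $\sum_{t\le n}r_t\le\int_0^nr_t\,dt=2n\bar r_n(\sigma)$, it suffices to prove $R_t\le Cr_t$, with a logarithmic factor in (c).

**Linear scores.** Represent $z\in[-1,1]^d$ by the pair $((\mathbf 1+z)/2,(\mathbf 1-z)/2)$, whose gap is $\beta^Tz$. For $\tau\in[-1,1]$, let $z(\tau)=(e_2-\tau e_1)/2$. Its gap is $\beta_1(\tau^*-\tau)/2$, where $\tau^*=\beta_2/\beta_1\in[-1,1]$.

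*Odd rounds find an indifferent pair by stochastic approximation.* Start from $\tau_1=0$. The $j$th odd round shows $z(\tau_j)$ and records the form answer $A_j=\pm1$. Set $\tau_{j+1}=\tau_j+3A_j/j$, clipped to $[-1,1]$.

With $w=\tau^*-\tau_j\in[-2,2]$, concavity of $\Phi$ on $[0,1]$ gives
$$\mathbb E[wA_j\mid\tau_j]\ge|w|\big(2\Phi(|w|/2)-1\big)\ge w^2/3.$$
Hence $M_j=\mathbb E(\tau_j-\tau^*)^2$ satisfies $M_{j+1}\le(1-2/j)M_j+9/j^2$. Since $M_1,M_2\le4$, induction gives $M_j\le9/j$.

*Even rounds form the blocks.* At the start of a block of length $T$, freeze $z^0=z(\tau_{T+1})$ and use it as $Q_0$. Then $\mathbb E[T\delta^2]\le9$. For each $k\le d$, list $2m$ copies of $z^0+e_k/(2m)$ and $2m$ copies of $-z^0$. Their gaps sum to $\beta_k$.

Conditionally on $z^0$, Lemma 2 applies with $L=3$. By (10), it estimates $\theta=\lambda\beta$ with $\mathbb E|\tilde\theta-\theta|_1^2\le Cr_T$.

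*Every round is balanced.* Each vector $z$ shown has $|z_2|\ge1/2$. Let $\tilde\theta$ come from the last completed block, or be zero if there is none. When round $t$ is about to show $z$, use the estimate
$$\hat\theta_t=\tilde\theta-(\tilde\theta^Tz/z_2)\,e_2.$$
Then $\hat\theta_t^Tz=0$, and
$$|\hat\theta_t-\theta|_1\le3|\tilde\theta-\theta|_1+4|\Delta_t|.$$
The current and previous blocks have lengths of order $t$. Also $\mathbb E\Delta_t^2\le C(1/t+m^{-2})\le Cr_t$. Therefore $R_t\le Cr_t$, proving (b).

**Gaussian-kernel scores.** Fill every block with the chains of Section 4.3, and let $\tilde f$ come from the previous block (zero initially). A pair of identical forms is automatically balanced, and we then use $\hat f_t=\tilde f$.

For any other pair, choose a continuous $\chi:[0,1]^d\to[0,1]$ with $\chi[P_t]=1$, and set $\hat f_t=\tilde f-\tilde f[P_t]\chi$. Then $\hat f_t[P_t]=0$ and
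$$\|\hat f_t-f\|\le2\|\tilde f-f\|+2L/m.$$
The Gaussian-kernel version of (7), together with (10), proves (c). ∎

## 6 Case 3: Balance under the Posterior

### 6.1 Data and generalization error

The optimal questionnaires above deliberately perturb their estimates. We now consider an engine that does not.

Following the prior in Appendix C of Kang et al., let $S$ be either $\beta^Tx$ with $\beta\sim N(0,I_d)$, or a centered Gaussian process with the Gaussian kernel. Let $\lambda\sim q_0$ independently.

Form answers are binary or graded, with fixed cutoffs that include zero. Pairs are chosen from earlier form answers and a random seed, while prices may depend on all answers. Let $\mathcal F_t$ contain the seed and the first $t$ form answers, and put $p_t=\Pr(s_t>0\mid\mathcal F_{t-1})$. Expectations in this section include the prior.

**Theorem 3.** *(a) If $\sigma=0$, every such questionnaire satisfies*
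$$\sum_{t=1}^\infty\mathbb E\big[p_t(1-p_t)\Delta_t^2\big]\le C. \tag{11}$$
*If $0<p\le p_t\le1-p$ for all $t$, every estimate has $\mathbb E\|\hat f-f\|^2\ge cp$, however many rounds are used. The same conclusion holds with $p=1/e$ if $\mathbb E[\Delta_t\mid\mathcal F_{t-1}]=0$ for all $t$.*

*(b) Suppose $S$ is linear, $\sigma>0$, and $\mathbb E[\Delta_t\mid\mathcal F_{t-1}]=0$ for all $t$. After $n$ rounds, every estimate has*
$$\mathbb E\|\hat f-f\|^2\ge\frac{c\,\sigma^2}{1+\sigma^2\log n}.$$

In (11), $p_t(1-p_t)$ measures how uncertain the form answer is, and $\Delta_t^2$ bounds the information about $\lambda$ in the purchase answer. Their product is summable, so rounds cannot remain informative at both levels.

### 6.2 Upper bound of the total imbalance

We use three published facts. Marginals of log-concave measures are log-concave (Prékopa 1973). A log-concave variable with variance $V>0$ has density at most $V^{-1/2}$. It also lies on each side of its mean with probability at least $1/e$ (Lovász and Vempala 2007, Lemmas 5.4–5.5).

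Given $\mathcal F_{t-1}$, the pairs $P_1,\dots,P_t$ are fixed. Their gaps have a Gaussian prior, and each observed form answer contributes a log-concave likelihood. So the conditional law of $\Delta_t$ is log-concave, possibly a point mass. Write $\mathbb E'$ for expectation given $\mathcal F_{t-1}$, and $V_t$ for the conditional variance of $\Delta_t$.

Let $\mathcal H$ be a Sobolev Hilbert space on the cube, of integer order greater than $d/2$. By Sobolev embedding, we may scale its norm so that $\|g\|\le|g|_{\mathcal H}$. Both priors have smooth paths whose derivatives of each order have bounded variance, so $\mathbb E|S|_{\mathcal H}^2<\infty$.

The posterior means $\bar S_t=\mathbb E[S\mid\mathcal F_t]$ form a martingale in $\mathcal H$. Put $g_t=\mathbb E'\big[((\bar S_t-\bar S_{t-1})[P_t])^2\big]$. Orthogonality of martingale increments gives
$$\sum_{t\ge1}\mathbb Eg_t\le\mathbb E|S|_{\mathcal H}^2\le C. \tag{12}$$

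*Proof of (a).* The answer reveals the sign of $\Delta_t$. When $0<p_t<1$, let $\mu_+\ge0\ge\mu_-$ be the conditional means of $\Delta_t$ given that sign. Finer information can only increase the variance of a conditional mean, so
$$g_t\ge p_t(1-p_t)(\mu_+-\mu_-)^2\ge p_t(1-p_t)(\mathbb E'|\Delta_t|)^2.$$
The density bound gives $\mathbb E'|\Delta_t|\ge\sqrt{V_t}/4$. Therefore
$$\mathbb E'\Delta_t^2=V_t+(\mathbb E'\Delta_t)^2\le17(\mathbb E'|\Delta_t|)^2.$$
Together with (12), this proves (11).

If $p\le p_t\le1-p$, it follows that $B_n\le C/p$, and (3) gives the error bound. If $\mathbb E'\Delta_t=0$, then either $\Delta_t=0$ conditionally almost surely, or $1/e\le p_t\le1-1/e$. The same argument applies. ∎

*Proof of (b).* Now $V_t=\mathbb E'\Delta_t^2$. By the density bound, $|\Delta_t|\ge\sqrt{V_t}/4$ with conditional probability at least $1/2$. Cauchy–Schwarz gives
$$g_t\ge\big(\mathbb E'[\Delta_t\operatorname{sign}s_t]\big)^2=\Big(\mathbb E'\big[|\Delta_t|(2\Phi(|\Delta_t|/\sigma)-1)\big]\Big)^2\ge cV_t\min\{1,V_t/\sigma^2\}.$$
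By (12), rounds with $V_t\ge\sigma^2$ contribute at most $C$ to $B_n$. Rounds with $V_t\le1/n$ contribute at most 1.

For the remaining rounds we use a log-determinant potential, as in Hamidi and Bayati (2023). Let $\Sigma_t$ be the posterior covariance of $\beta$, and let $\Psi_t=\log\det(\Sigma_t+I/n)$. The matrix $\Gamma_t=\Sigma_{t-1}-\mathbb E'\Sigma_t$ is the conditional covariance of the next posterior mean. If $z$ is the difference between the two forms, then
$$z^T\Gamma_tz=g_t,\qquad z^T\Sigma_{t-1}z=V_t,\qquad |z|_2^2\le d.$$
Concavity of $\log\det$, followed by Cauchy–Schwarz, gives
$$\Psi_{t-1}-\mathbb E'\Psi_t\ge\operatorname{tr}\big((\Sigma_{t-1}+I/n)^{-1}\Gamma_t\big)\ge\frac{g_t}{V_t+d/n}.$$
This is always nonnegative, and it is at least $cV_t/\sigma^2$ when $1/n<V_t<\sigma^2$. Since $\Psi_0-\Psi_n\le d\log(n+1)$, we obtain $B_n\le C(1+\sigma^2\log n)$.

Finally, $a=|\beta|_2$ has the chi density and is independent of the direction of $\beta$. So (4) gives the claim. ∎

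## 7 Comparison between Balanced Bi-Level and Single-Level Questionnaires

**Proposition 2.** *A non-adaptive questionnaire using only binary purchase answers achieves $\bar R_n\le Cn^{-1}\log n$ over $\mathcal L$, and $\bar R_n\le Cn^{-1}(\log n)^C$ over $\mathcal G$.*

*Proof.* Use doubling blocks, the chains of Section 4.3 with $m=1$, and the purchase-answer estimator from Lemma 2 for every $\sigma$. That estimator needs form answers only to estimate $\sqrt{1+\kappa^2}$.

Replace those rounds by identical forms with $u_t=1$. Their purchase probability is $\Phi(1/\sqrt{1+\kappa^2})$, so clipping and inversion estimate $\sqrt{1+\kappa^2}$ with mean squared error $O(K/T)$. Thus $R_t\le C/t$ over $\mathcal L$, with an extra logarithmic factor over $\mathcal G$. Now average over $t$. ∎

### 7.1 Remark 1: The role of form noise

The first term of $\bar r_n$ increases with $\sigma$, and the second decreases. They have the same order at $\sigma_n=n^{-1/6}(\log n)^{1/3}$. Over $\mathcal L$, Theorem 2 therefore gives three regimes.

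| Form noise | Order of the minimax $\bar R_n$ under balance |
|---|---|
| $0\le\sigma\le n^{-1/4}$ | $n^{-1/2}$ |
| $n^{-1/4}\le\sigma\le\sigma_n$ | $\log(1+\sigma^2\sqrt n)/(\sigma^2n)$ |
| $\sigma_n\le\sigma\le1$ | $\sigma n^{-1/2}$ |

The smallest order is $n^{-2/3}(\log n)^{1/3}$. Compared with Proposition 2, balance costs a factor of at least $cn^{1/3}(\log n)^{-2/3}$ throughout, and at least $c\sqrt n/\log n$ at $\sigma=0$.

Some noise helps because it creates perceived differences between forms that the engine has balanced. These differences carry into the purchase answer and reveal $\lambda$. They correspond to the last term of Eq. (A24) in Kang et al., which can be discarded under an orthogonal design.

### 7.2 Remark 2: Implications and scope

For any fixed $\sigma$, Theorem 1 shows that a final error of order $1/n$ requires total imbalance of order $n$. A survey meant to measure willingness to pay should therefore include a steady share of pairs whose forms differ clearly in appeal.

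Our results do not contradict Appendix A. They show that its conclusion cannot be extended from orthogonal to balanced designs. They concern the value of form relative to price, and give no lower bound for ranking forms. The constants depend on dimension, so the results do not decide the comparison for short surveys or for estimates pooled across respondents.
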